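\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}

\begin{document}

\title{Finding $F_2$-Heavy Elements with $\Theta(\log\log\log m)$ Stored Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stream of length $m$ with frequencies $f_1,\dots,f_n$, call an element $x$ \emph{$H$-heavy} if $f_x^2\ge H\sum_{y\ne x}f_y^2$. We ask how many elements an algorithm must hold at one time in order to find $x$ if, like pick-and-drop sampling, it can only pick elements, test them for equality and drop them. For every sufficiently large constant $H$ we prove that the answer is $\Theta(\log\log\log m)$. The best earlier upper bound known to us is polylogarithmic. The lower bound allows unlimited counters, randomness and computation. Thus the constant memory that is achievable with hashing cannot be achieved by any rule for picking and dropping. We also determine the power of any fixed number $s$ of stored elements: when $\sum_{y\neq x}f_y^2$ is known up to a constant factor, the least heaviness that they can handle is $\exp((\log m)^{2^{-s}+o(1)})$.
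\end{abstract}

\section{Introduction}

Let $p_1,\dots,p_m$ be a stream of elements of $[n]$. The frequencies and their moments are
\begin{equation}
f_x=|\{t:p_t=x\}|,\qquad F_k=\sum_x f_x^k .
\end{equation}
For a distinguished element $x$ we write $G_2=F_2-f_x^2$, and we call $x$ \emph{$H$-heavy} if $f_x^2\ge HG_2$. Logarithms are binary.

The study of $F_k$ in streams began with Alon, Matias and Szegedy \cite{ams}. For $k\ge3$, the pick-and-drop sampling of Braverman and Ostrovsky \cite{bo} returns an element that dominates $F_k$ with probability $\Omega(1/n^{1-2/k})$; see \cite{bksv} for a further development. The method holds only two elements at a time and never inspects their names. In this it resembles the counter algorithms of Boyer and Moore \cite{bm} and Misra and Gries \cite{mg}, which treat $k=1$, and the sample-and-hold method of Estan and Varghese \cite{ev}.

We consider all algorithms of this kind. An \emph{$s$-register algorithm} has $s$ registers, each empty or containing a stream element. When $p_t$ arrives, the algorithm is told which registers contain $p_t$. It may then empty registers and copy $p_t$ into registers. It learns nothing else about the elements, and it reports an element by naming a register. Its other memory, its coins and its running time are not restricted.

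At $k=2$ the bound of \cite{bo} would become a constant probability of success. With hashing, an $O(1)$-heavy element can indeed be found in $O(\log n)$ words \cite{ccf}, in $O(\log\log n)$ words \cite{sieve}, and finally in $O(1)$ words by BPTree \cite{bptree}. The authors of \cite{bptree} considered using pick-and-drop instead, and found streams on which it succeeds with polynomially small probability. Jayaram, Woodruff and Zhou \cite{jwz} gave another such example, and a different dropping rule that works for $k=2$ with polylogarithmically many samples. Theirs is the best upper bound we know for register algorithms. The sample-and-check algorithm of Velusamy and Yu \cite{vy} uses hashing and assumes that the heavy element is spread uniformly. On the negative side, the examples of \cite{bptree,jwz} concern particular rules, and the lower bounds for counter algorithms in \cite{bkmt} concern errors proportional to $m$. To our knowledge, the number of registers that an arbitrary rule needs at $k=2$ has not been studied.

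We determine this number. There is a constant $H_0$ such that $O(\log\log\log m)$ registers suffice to find an $H_0$-heavy element, with no advance knowledge of the stream (Theorem \ref{thm:main}). For every constant $H$, at least $\log\log\log m-O(1)$ registers are necessary, even if the multiset of frequencies is known (Theorem \ref{thm:lower}). The triple logarithm comes from a tradeoff. If $m$ and a constant-factor estimate of $G_2$ are given, then for fixed $s$ the least heaviness $H_s$ that $s$ registers can handle with probability $2/3$ satisfies
\begin{equation}
\Omega\big((\log m)^{2^{-s}}\big)\le \log H_s\le O\big((\log m)^{2^{-s}}\log\log m\big)
\end{equation}
(Theorems \ref{thm:fixed} and \ref{thm:lower}). That is, each register takes a square root of $\log H_s$. We also extend the probability $\Omega(1/n^{1-2/k})$ to all $k\ge2$, using $O(\log\log\log m)$ registers (Theorem \ref{thm:sampler}). Our measure throughout is the number of stored elements. We do not improve on the bit complexity of \cite{bptree}, and our constants are large.

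\subsection*{Overview of Main Ideas}

Suppose that $x$ appears once in every $\sqrt m$ steps and all other elements are distinct. Then one register is enough: pick a sample, wait $\sqrt m$ steps for a repetition, and drop the sample if none comes. In a general stream the difficulty is to know how long to wait. A short wait loses $x$ between two of its appearances. A long wait leaves the register occupied while $x$ goes by.

In \cite{bo} a sample must keep its counter above a linear function of time. We replace time by a \emph{clock} that is computed from the stream. A good clock runs fast enough that few positions are worth holding at any moment, and slowly enough that $x$ keeps up with it. A parameter $R$ measures the loss between these two requirements. For ordinary time $R$ is polynomial, and we need it to be constant. Our main step uses one register to reduce $\log R$ to $O(\sqrt{\log R\log\log m})$. This register tries random dropping schedules on random intervals, and the new clock advances whenever its sample repeats. A sample that stands in the way of many good positions must itself repeat many times, so the clock advances in that case too. Once $R$ is polylogarithmic, a simpler step with two registers reduces $R$ to $R^{4/5}$. Each step is used $O(\log\log\log m)$ times.

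For the lower bound we first confront one register with a dilemma. Its sample has been repeating, and a long gap begins. If the sample is $x$, it must be kept through the gap. If it is a decoy, then half of the copies of $x$ are inside the gap and it must be dropped. The dilemma costs a constant factor in probability, and it can be nested $\Theta(\sqrt{\log m})$ times. We then replace each symbol of this stream by a stream that hides the symbol from $s$ registers. An algorithm with $s+1$ registers needs all of them to extract a symbol, so on the outer stream it behaves like a one-register algorithm.

\section{Pick-and-Drop Clocks}\label{sec:clocks}

Fix an integer $L\ge4$. In this section all streams have length $m<2^L$. For an interval $I$ of positions, $f_x(I)$ is the number of copies of $x$ in $I$. For a sequence $\nu$ we put $\nu(I)=\sum_{t\in I}\nu_t$. If $I=[a,b]$ we write $f_x[a,b]$ and $\nu[a,b]$.

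A \emph{hold} starts when a position $a$ is picked and lasts until it is dropped. Its \emph{count} at step $t$ is $f_{p_a}[a,t]$. Each copy that it counts, including the first, is a \emph{hit}. A hold \emph{survives} step $t$ if it is still present after that step. For $z\ge1$ put
\begin{equation}
\Phi_z=\sum_x f_x\min\{f_x,z\}.
\end{equation}
Note that $m\le\Phi_z\le F_2$.

\begin{definition}
A \emph{clock} is a register algorithm that at each step $t$ outputs a number $\nu_t\ge0$ and declares $t$ enabled or disabled. A position $a\le t$ is \emph{alive at $t$} if it is enabled and
\[
f_{p_a}[a,b]>\nu[a,b]\quad\text{for all } b\in[a,t].
\]
Let $N_t$ be the number of positions alive at $t$, with $N_0=0$. Let $T_z$ be the largest $t\le m$ such that no hold of the clock has a count above $z$ during the first $t$ steps. For $W\ge1$, the clock is a \emph{$(W,R)$-clock} if for all streams, all $t$ and all $z\ge1$,
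\begin{gather}
P(t\text{ is disabled})\le R^{-1/24},\qquad P(N_t>W)\le R^{-1/24},\label{eq:few}\\
E(\nu[1,T_z])\le R\,\Phi_z/W.\label{eq:cost}
\end{gather}
\end{definition}

We use two simple facts. The first is a covering argument of rising-sun type, and plays the role of the lemma on winning pairs in \cite{bo}. The second is the usual calculation for suffix counts; compare \cite{ams,vy}.

\begin{fact}\label{f:cover}
Let $J$ be an interval, $\theta>0$, and $Y$ a set of positions of one element $x$. Suppose that for each $a\in Y$ there is $b\geq a$ with $[a,b]\subseteq J$ and $\nu[a,b]\ge\theta f_x[a,b]$. Then $|Y|\le\nu(J)/\theta$.
\end{fact}
\begin{proof}
Repeatedly take the interval $[a,b]$ of the leftmost uncovered $a\in Y$. These intervals are disjoint and cover $Y$. Each contains at most $\nu[a,b]/\theta$ copies of $x$.
\end{proof}

\begin{fact}\label{f:hits}
Suppose that every position tosses a coin with heads probability $\rho$. Consider a family of holds of a clock that start at distinct positions, all with heads. Their expected total number of hits in $[1,T_z]$ is at most $\rho\Phi_z$.
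\end{fact}
\begin{proof}
A hold that starts at $a$ has at most $\min\{f_{p_a},z\}$ hits in $[1,T_z]$.
\end{proof}

We now describe the main step. Let $d$ be a positive integer and assume that
\begin{equation}\label{eq:K}
K=L^d,\qquad K^{24}\le R\le K^d/8 .
\end{equation}
In particular $d\ge25$. Let $\nu$ be a $(W,R)$-clock that enables all positions. A \emph{schedule} is a nondecreasing map $\tau:\{0,\dots,L-1\}\to\{0,\dots,d\}$. There are $\binom{L+d}{d}\le K$ schedules.

Mark each dyadic interval $(i2^j,(i+1)2^j]$, $0\le j<L$, with probability $K^{-2}$, and give it a uniformly random schedule. The maximal marked intervals are \emph{active}. Give each position a coin with heads probability $\rho=1/(KW)$. All these choices are independent of each other and of $\nu$.

We add one register, which is used only inside active intervals. If it is empty when a position with heads arrives, it picks that position. In an active interval with schedule $\tau$, a hold that started at $a$ and has count $k$ at step $t$ is dropped at the end of this step if the interval ends or if
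\begin{equation}\label{eq:drop}
\nu[a,t]\ge K^{\tau(\lfloor\log k\rfloor)}\,k .
\end{equation}
Let $h_t\in\{0,1\}$ indicate a hit in the new register. The new clock enables all positions and outputs
\begin{equation}\label{eq:new}
\nu'_t=2\left(\nu_t/R+K^5h_t\right).
\end{equation}

\begin{theorem}\label{thm:one}
If $(\ref{eq:K})$ holds, then $\nu'$ is a $(K^7W,K^{12})$-clock.
\end{theorem}
\begin{proof}
Adding a register can only decrease $T_z$. By $(\ref{eq:cost})$ and Fact \ref{f:hits},
\[
E(\nu'[1,T_z])\le\frac{2\Phi_z}{W}+\frac{2K^4\Phi_z}{W}\le\frac{K^{12}\Phi_z}{K^7W}.
\]

Put $S_0=K^6W$. Call an interval $I$ \emph{$c$-crowded} if the elements with $f_x(I)\ge c$ occupy at least $S_0$ positions of $I$. Fix $t$. For $0\le j<L$, let class $j$ consist of the positions $a\le t$ with $2^j\le f_{p_a}[a,t]<2^{j+1}$. If class $j$ has at least $S_0$ positions, let $a_j$ be the $\lceil S_0\rceil$-th of them from the right. Then $[a_j,t]$ is $2^j$-crowded. By Lemma \ref{lm:crowded} below, $\nu'[a_j,t]\ge2^{j+1}$ except with probability $29/K$. In that case no position $a\le a_j$ of class $j$ is alive at $t$ for $\nu'$.

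Hence at most $LS_0\le K^7W$ positions are alive, except with probability $29L/K\le K^{-1/2}=(K^{12})^{-1/24}$.
\end{proof}

\begin{lemma}\label{lm:crowded}
If $c\geq 1$ and $I$ is $c$-crowded, then $P(\nu'(I)<2c)\le29/K$.
\end{lemma}
\begin{proof}
Let $X=\{x:f_x(I)\ge c\}$, and let $S\ge S_0$ be the number of positions of $I$ occupied by $X$. Then $|X|\le S/c$. In Section \ref{sec:targets} we select a set $Y$ of these positions, called \emph{targets}. It depends on $\nu$, the marks and the schedules, but not on the coins. A target that is picked produces at least $c/K^5$ hits in $I$.

A target $y$ is \emph{blocked} if a hold of the new register survives step $y-1$. Let $k$ be the count of this hold at step $y-1$, and let $\tau$ be its schedule. The blocking has \emph{type $A$} if $\tau(\lfloor\log k\rfloor)=0$, and \emph{type $B$} otherwise.

Suppose that $\nu'(I)<2c$. Then $\nu(I)<Rc$ and $h(I)<c/K^5$, so no target is picked. By Lemmas \ref{lm:targets} and \ref{lm:A}, outside an event of probability $28/K$, we have $|Y|\ge S/(8K^3)$ and at most $|Y|/4$ blockings have type $A$. By Lemma \ref{lm:B}, at most $(K+2)S/K^5\le|Y|/4$ blockings have type $B$. So there are at least $S/(16K^3)$ unblocked targets, and all of them have tails.

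Given $\nu$, the marks and the schedules, whether a position is an unblocked target depends only on earlier coins. Thus the last event has probability at most
\[
(1-\rho)^{S/(16K^3)}\le e^{-K^2/16}\le1/K.\qedhere
\]
\end{proof}

\subsection{Targets}\label{sec:targets}

Cut $I$ into at most $K^4$ intervals, each containing at most $2S/K^4$ of the $S$ positions. Cut each of these into at most $2L$ dyadic intervals, called \emph{cells}. A position $a$ of an element $x\in X$ in a cell $\Delta$ with right endpoint $e$ is \emph{usable} if
\begin{enumerate}
\item $f_x[a,e]\ge c/K^5$,
\item $\nu[a,b]<K^df_x[a,b]$ for all $b\in[a,e]$, and
\item $N_{a-1}\le W$ for the clock $\nu$.
\end{enumerate}
For a usable $a$, let $\tau_a(j)$ be the least integer $u\ge0$ such that
\begin{equation}\label{eq:tau}
\nu[a,b]<K^uf_x[a,b]\quad\text{for all } b\in[a,e]\text{ with } f_x[a,b]<2^{j+1}.
\end{equation}
By condition 2, $\tau_a$ is a schedule. A usable position $a$ is a \emph{target} if its cell is active and has schedule $\tau_a$. If a target is picked, then $(\ref{eq:drop})$ never holds for it. It is kept to the end of the cell, and by condition 1 it has at least $c/K^5$ hits.

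\begin{lemma}\label{lm:targets}
$P\big(\nu(I)<Rc\text{ and }|Y|<S/(8K^3)\big)\le24/K$.
\end{lemma}
\begin{proof}
Condition 1 fails for at most $|X|\cdot2LK^4\cdot c/K^5\le S/8$ positions. If $\nu(I)<Rc$, then by Fact \ref{f:cover} condition 2 fails for at most $|X|Rc/K^d\le S/8$ positions. Condition 3 fails for a given position with probability at most $R^{-1/24}\le1/K$. So it fails for more than $S/4$ positions with probability at most $4/K$. It remains to consider a fixed $\nu$ with at least $S/2$ usable positions.

For a marked cell $\Delta$, let $Z_\Delta$ be the number of usable $a\in\Delta$ for which $\tau_a$ is the schedule of $\Delta$. For an unmarked cell put $Z_\Delta=0$. These variables are independent and at most $2S/K^4$, and their sum has mean $\mu\ge S/(2K^3)$. By Chebyshev's inequality,
\[
P\Big(\sum_\Delta Z_\Delta<\mu/2\Big)\le\frac{8S}{K^4\mu}\le\frac{16}K .
\]
A cell lies in a larger marked interval with probability at most $L/K^2\le1/K$, independently of its own $Z_\Delta$. Such cells contribute more than $\mu/4$ to the sum with probability at most $4/K$. The other marked cells are active. Outside these events, $|Y|\ge\mu/4\geq S/(8K^3)$.
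\end{proof}

\subsection{Blocking of type $A$}

\begin{lemma}\label{lm:A}
The probability that more than $|Y|/4$ targets have a blocking of type $A$ is at most $4/K$.
\end{lemma}
\begin{proof}
Fix everything except the coins. Suppose that a hold started at $a$ blocks $y$ with type $A$. Schedules are nondecreasing, so the exponent in $(\ref{eq:drop})$ was $0$ at all steps of $[a,y-1]$. Hence $a$ is alive at $y-1$ for $\nu$. By condition 3 there are at most $W$ such positions. One of them has heads with probability at most $\rho W=1/K$. Apply Markov's inequality.
\end{proof}

\subsection{Blocking of type $B$}

\begin{lemma}\label{lm:B}
At most $(K+2)\,|X|\,h(I)$ targets have a blocking of type $B$.
\end{lemma}
\begin{proof}
Consider a hold that causes such a blocking. It lies in an active cell, with some schedule $\tau$. Let $J=[a,t]$ be the set of steps that it survives, and let $k$ be its count at step $t$. Put $j=\lfloor\log k\rfloor$ and $u=\tau(j)$. Then $u\ge1$ and $\nu(J)<K^uk$.

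Fix $x\in X$, and let $y\in[a+1,t+1]$ be a target with $p_y=x$ that this hold blocks. Then $\tau_y(j)=u$. Since $u$ is minimal in $(\ref{eq:tau})$, there is $b\ge y$ with
\[
f_x[y,b]<2^{j+1}\le2k,\qquad \nu[y,b]\ge K^{u-1}f_x[y,b].
\]
If $b>t$, then $f_x[y,t+1]<2k$, which is true for fewer than $2k$ positions $y$. Otherwise $[y,b]\subseteq J$, and by Fact \ref{f:cover} there are at most $\nu(J)/K^{u-1}<Kk$ such positions. So the hold blocks at most $(K+2)|X|k$ targets. The counts $k$ of all these holds sum to at most $h(I)$.
\end{proof}

\subsection{Small values of $R$}

Condition $(\ref{eq:K})$ requires $R$ to exceed a power of $L$. Below that point we use the following step.

\begin{theorem}\label{thm:two}
If $R$ exceeds an absolute constant, then two more registers turn any $(W,R)$-clock into an $(R^{1/5}W,R^{4/5})$-clock.
\end{theorem}
\begin{proof}
Let $\nu$ be the old clock. Put $\sigma=\sqrt R$, $\delta=R^{-1/12}$ and $\rho=\delta/W$. In this proof, holds are those of the two new registers. The new clock enables $t$ if the old one does and at most one hold is present when $p_t$ arrives. An enabled position is picked if its coin, which has heads probability $\rho$, shows heads.

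Each hold has a budget, which starts at $0$ and grows by $1$ with each hit. At the end of step $t$ the holds pay, the older one first. A hold pays $\nu_t$ if an older hold has survived step $t$, and $\nu_t/\sigma$ otherwise. It survives if its budget remains positive. The new clock outputs
\[
\nu'_t=\begin{cases}\nu_t&\text{if some hold survives step }t,\\ \nu_t/\sigma&\text{otherwise.}\end{cases}
\]

A hold pays less than its number of hits over the steps that it survives. So the steps of the first kind contribute at most $\sigma$ times the number of hits. By Fact \ref{f:hits},
\[
E(\nu'[1,T_z])\le\frac{R\Phi_z}{\sigma W}+\sigma\rho\Phi_z\le\frac{2\sqrt R\,\Phi_z}{W}\le\frac{R^{4/5}\Phi_z}{R^{1/5}W}.
\]

If two holds survive step $t-1$, then the younger one has always paid the full price. Its starting position has heads and is alive at $t-1$ for $\nu$. This has probability at most $R^{-1/24}+\rho W$. Therefore $t$ is disabled with probability at most $2R^{-1/24}+\delta\le R^{-1/30}=(R^{4/5})^{-1/24}$.

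Finally, fix $t$ and the whole execution of the old clock. Call $a\le t$ \emph{viable} if the new clock enables it and a hold started at $a$ would survive step $t$. Younger holds do not affect older ones, so viability depends only on the coins before $a$. At each step $b$, the hold started at $a$ would pay at most the actual value of $\nu'_b$. Hence every position alive at $t$ for $\nu'$ is viable.

Let $a^*$ be the first viable position with heads, or $t+1$ if there is none. At most $W/\delta^2$ viable positions precede $a^*$, except with probability $(1-\rho)^{W/\delta^2}\le\delta$. On $[a^*,t]$ we have $\nu'=\nu$, so the positions there that are alive for $\nu'$ are alive for $\nu$. Thus at most $W/\delta^2+W\le R^{1/5}W$ positions are alive, except with probability $\delta+R^{-1/24}\le R^{-1/30}$.
\end{proof}

\section{The Streaming Algorithm}

Fix a constant $R_*$ that is large enough for Theorem \ref{thm:two} and satisfies $3R_*^{-1/24}+2/R_*\le0.1$. Fix a power of two $g_0\ge2^{R_*}$. For a power of two $g\ge g_0$ put $L=4\log g+1$. We define a \emph{chain} of $(W_j,R_j)$-clocks $\nu^j$, $0\le j\le r$.

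The first clock is ordinary time: $\nu^0_t=1$, and all positions are enabled. No position is ever alive for it, so it is a $(W_0,g)$-clock for every $W_0\in[1,g]$. Put $R_0=g$. While $R_j\ge L^{900}$, apply Theorem \ref{thm:one} with the least $d$ such that $L^{d^2}\ge8R_j$. Then $d\ge30$ and $R_j>L^{(d-1)^2-2}\ge L^{24d}$, so $(\ref{eq:K})$ holds. After that, apply Theorem \ref{thm:two} while $R_j\ge R_*^{5/4}$. This gives the \emph{full} chain, for which $R_*\le R_r<R_*^{5/4}$. We also allow a chain to be stopped earlier.

The numbers $R_j$ and $W_{j+1}/W_j$ do not depend on $W_0$. In both theorems,
\begin{equation}\label{eq:ratios}
1\le\frac{W_{j+1}}{W_j}\le\frac{R_j}{R_{j+1}},\qquad R_{j+1}\le \frac{R_j}2,\qquad \log R_{j+1}\ge\sqrt{\log R_j}.
\end{equation}
Choose $W_0$ so that $W_r=g$. Then $g/R_j\le W_j\le g$, and in particular $W_0\in[1,g]$. By $(\ref{eq:cost})$,
\begin{equation}\label{eq:chaincost}
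E(\nu^j[1,T_z])\le R_j^2\,\Phi_z/g,
\end{equation}
where $T_z$ now refers to the whole chain.

\begin{fact}\label{f:size}
The full chain uses $O(\log\log\log g)$ registers. For every $s\ge1$ it can be stopped so that it uses at most $s$ registers and $\log R_r\le900(\log g)^{2^{-s}}\log L$. Always $\nu^j_t\le\sqrt g$.
\end{fact}
\begin{proof}
Put $y_j=\log R_j/\log L$. In a step of Theorem \ref{thm:one} we have $y_j\ge900$ and $y_{j+1}=12d\le15\sqrt{y_j}$. So $y_j\le225(\log g)^{2^{-j}}$ during these steps. This proves the second claim and shows that there are $O(\log\log\log g)$ such steps. Theorem \ref{thm:two} is then used $O(\log\log L)$ times. The last claim follows by induction: $(\ref{eq:new})$ is at most $2\sqrt g/R_j+2g^{5/24}\le\sqrt g$, and Theorem \ref{thm:two} does not increase the outputs.
\end{proof}

A \emph{run} with parameter $g$ executes the chain until the first step $t$ at which $\nu^j[1,t]\ge R_j^3g$ for some $j$. We say that the \emph{alarm} rings at this step. Because of $\nu^0$, a run has at most $g^4<2^L$ steps.

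\begin{lemma}\label{lm:alarm}
If a fixed prefix contains at least $4R_j^3g$ copies of one element, then the alarm rings within this prefix with probability at least $1-3R_j^{-1/24}$.
\end{lemma}
\begin{proof}
We may assume that the prefix is $[1,t]$ with $t<g^4$, and execute the chain on all of it. By $(\ref{eq:few})$ and Markov's inequality, with the stated probability at most half of the copies are disabled for $\nu^j$ and at most $g$ are alive at $t$. At least $R_j^3g$ copies remain, and Fact \ref{f:cover} applies to them with $\theta=1$.
\end{proof}

\begin{lemma}\label{lm:catch}
Let $z\ge1$, $G_2\le z^2$, $g\ge6R_r^3z$ and $f_x\ge5R_r^3g$. With probability at least $0.9$, some hold of the run reaches a count above $z$ by the time the run has read $5R_r^3g$ copies of $x$. Any hold with a count above $z$ contains $x$.
\end{lemma}
\begin{proof}
Execute the chain on the prefix that ends with copy number $\lceil4R_r^3g\rceil$ of $x$. For this prefix, $\Phi_z\le z^2+5R_r^3gz\le g^2$, so its length is at most $g^2$. By $(\ref{eq:chaincost})$ and $(\ref{eq:ratios})$, the alarm rings within $[1,T_z]$ with probability at most $\sum_j1/R_j\le2/R_*$. By Lemma \ref{lm:alarm}, it rings within the prefix with probability at least $1-3R_*^{-1/24}$. So with probability at least $0.9$, step $T_z+1$ belongs to both the prefix and the run. The last claim holds because all other frequencies are at most $z$.
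\end{proof}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that the following holds for all $s\ge1$ and all sufficiently large $m$. Given $m$ and $z\ge1$, an $s$-register algorithm finds, with probability at least $0.9$, any element $x$ with
\[
G_2\le z^2,\qquad f_x\ge z\cdot2^{C(\log m)^{2^{-s}}\log\log m}.
\]
\end{theorem}
\begin{proof}
We may assume that $z\le m$. By Fact \ref{f:size}, there is $B=2^{O((\log m)^{2^{-s}}\log\log m)}$ with $B\ge g_0$ such that the stopped chain has $R_r\le B$ for every $g\le m^2$. Let $g$ be the least power of two with $g\ge6B^3z$. Since $B=m^{o(1)}$, we have $g\le m^2$. Perform one run. If a count exceeds $z$, stop and keep that element. Lemma \ref{lm:catch} applies when $f_x\ge60B^6z$.
\end{proof}

The full chain also gives the analogue of the sampling theorem of \cite{bo}.

\begin{theorem}\label{thm:sampler}
Given $f\ge1$ and $F\ge F_2$, an algorithm with $O(\log\log\log F)$ registers outputs each $x$ with $f_x\ge f$ with probability $\Omega(f^2/F)$. In particular, let $k\ge2$ be fixed and let $m$ and a constant-factor estimate of $F_k$ be given. Then $O(\log\log\log m)$ registers suffice to output an element with $f_x^k=\Omega(F_k)$ with probability $\Omega(1/n^{1-2/k})$.
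\end{theorem}
\begin{proof}
We may assume that $f^2\le F$. Let $g\ge g_0$ be the least power of two with $g\ge4R_*^{5/4}F/f$. Then $m\le F\le g^2$. Execute the full chain without alarms, and let $\nu$ be its last clock. Taking $z=m$ in $(\ref{eq:cost})$ gives $E(\nu[1,m])\le f/4$.

Add an output register. When empty, it picks an enabled position with probability $1/(2g)$, and it keeps that position as long as it is alive. Call a position $a$ of $x$ \emph{good} if it is alive at $m$ and $N_{a-1}\le g$. By $(\ref{eq:few})$ and Fact \ref{f:cover}, the expected number of good positions is at least $f_x-2R_*^{-1/24}f_x-f/4\ge f_x/2$. Given the clock, a good position finds the register empty with probability at least $1/2$. So it is the final pick with probability at least $1/(4g)$. These events are disjoint, and $x$ is output with probability at least $f_x/(8g)=\Omega(f^2/F)$.

The second claim follows from $F_2\le m^2$ and H\"older's inequality $F_2\le n^{1-2/k}F_k^{2/k}$.
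\end{proof}

Algorithm \ref{alg} removes all advance knowledge by doubling $g$. It uses one extra register $O$.

\begin{algorithm}
\caption{Finding a heavy element}\label{alg}
\begin{algorithmic}
\State Put $g=g_0$. Copy the first element of the stream into $O$ when it arrives.
\While{the stream has not ended}
\State On the unread part, perform a fresh run of the full chain with parameter $g$.
\State Whenever a count exceeds all earlier counts of all runs, copy its element into $O$.
\State When the alarm rings, empty the registers of the chain and double $g$.
\EndWhile
\State \textbf{Output} $O$ and the number $\tilde f$ of its copies seen since the content of $O$ last changed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} always uses $O(\log\log\log m)$ registers, and $\tilde f$ never exceeds the frequency of its output. There is an absolute constant $H_0$ such that, if $x$ is $H_0$-heavy, then with probability at least $0.8$ the output is $x$ and $\tilde f\ge f_x-O(\sqrt{G_2})$.
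\end{theorem}
\begin{proof}
By Fact \ref{f:size}, a run needs at least $\sqrt g$ steps to ring the alarm. Hence $g\le\max\{g_0,2m^2\}$ at all times, which gives the bound on registers. The case $G_2=0$ is trivial, so let $z=\sqrt{G_2}\ge1$. Let $g^*\ge g_0$ be the least power of two with $g^*\ge6R_*^4z$. Then $g^*=O(z)$.

Let $\lambda\ge R_*^4$. We claim that, whatever its starting point, a run with parameter $g$ reads more than $5\lambda g$ copies of $x$ with probability at most
\begin{equation}\label{eq:tail}
3\cdot2^{-\frac1{24}\sqrt{(\log\lambda)/3}} .
\end{equation}
Take the least $j$ with $R_j^3\le\lambda$. If $j=0$, the run has at most $\lambda g$ steps. Otherwise $R_{j-1}^3>\lambda$, so $\log R_j\ge\sqrt{(\log\lambda)/3}$ by $(\ref{eq:ratios})$, and Lemma \ref{lm:alarm} gives the claim.

Apply the claim to each run with $g=g^*2^{-i}$, $i\ge1$, taking $\lambda=\lambda_02^{i/2}$. For a large constant $\lambda_0$ the bounds $(\ref{eq:tail})$ sum to at most $0.1$. So with probability at least $0.9$ these runs together read at most $13\lambda_0g^*=O(z)$ copies of $x$. If $H_0$ is large enough, the run with parameter $g^*$ then starts with at least $5R_*^4g^*$ copies unread. By Lemma \ref{lm:catch}, with probability at least $0.9$ a count exceeds $z$ within $O(z)$ further copies. From then on $O$ contains $x$, because no other element can reach such a count.
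\end{proof}

\section{The Lower Bound}

\begin{definition}
A \emph{box} is a random string of fixed length whose symbols are divided into \emph{prizes} and \emph{fillers}, and whose distribution is invariant under permutations of the prizes. To \emph{fill} a box with given elements is to substitute them for the prizes, and to substitute fresh elements, used nowhere else, for the fillers. An algorithm \emph{opens} a box if it enters the box holding none of its prizes and leaves it holding one.

A family of boxes $B(W)$, $W=1,2,\dots$, has \emph{parameters} $(\ell,c,\gamma,p)$ if $B(W)$ has length $\ell W$, has $W$ prizes of frequency $c$ each, always has second moment at most $\gamma c^2W$, and is opened by every one-register algorithm with probability at most $p$.
\end{definition}

Note that $\ell\le\gamma c^2$. All copies of boxes below are independent.

\begin{fact}\label{f:sym}
Condition on the past of a one-register algorithm that is about to read a box from such a family.
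\begin{enumerate}
\item It opens the box with probability at most $p$. Given that it does, and given the answers to all its equality tests, the prize it holds is uniform.
\item If it enters with a prize and leaves with a different prize, then the latter is uniform among the other prizes.
\end{enumerate}
\end{fact}
\begin{proof}
An element absent from the box gives the same answers as an empty register. A permutation of the prizes that fixes the initial content of the register preserves both the distribution of the box and all answers.
\end{proof}

\begin{theorem}\label{thm:gadget}
Let $D\ge22$ be an integer and $p=1/(2D)$. If there is a family $B$ with parameters $(\ell,c,\gamma,p)$, then there is a family $B'$ with parameters
\[
\ell'=2D^2(D+1)^2\ell,\qquad c'=2D^2c,\qquad \gamma'=\Big(1+\frac1D\Big)\gamma+\frac32,\qquad p'=\frac{11}{12}\,p .
\]
\end{theorem}
\begin{proof}
Call the $W$ prizes of $B'(W)$ \emph{true}, and put $V=2D^2W$. The new box consists of $D+1$ \emph{rounds}. Each round consists of $D$ copies of $B(V)$ followed by a \emph{gap} of length $\ell V$. One round, with a uniformly random index $J$, is special. The others are ordinary.
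\begin{itemize}
\item In an \emph{ordinary} round, each of the $D$ boxes is filled with the true prizes and $V-W$ fresh elements. The gap consists of distinct fresh elements.
\item In the \emph{special} round, all $D$ boxes are filled with the same $V$ new elements, called \emph{decoys}. The gap is a copy of $B(2W)$, filled with the true prizes and $W$ fresh elements, in which every position is repeated $D^2$ times in a row.
\end{itemize}
The values of $\ell'$ and $c'$ are immediate. Measure the second moment in units of $c'^2W=4D^4c^2W$. The true prizes contribute $1$ and the decoys contribute $1/2$. The other elements of the boxes in ordinary rounds contribute at most $\gamma/2$, as do the other elements of the special gap. The fillers of the $D$ boxes of the special round contribute at most $\gamma/(2D)$, as do the ordinary gaps. The sum is $\gamma'$.

Let $E_j$ be the event that round $j$ is the first round that the algorithm leaves with a true prize. Any other element carried out of a round never appears again. The first $j-1$ rounds have the same distribution under $J=j$ and under $J>j$. Put $u_j=P(E_j\mid J>j)$, with $u_{D+1}=0$, and $v_j=P(E_j\mid J=j)$. Averaging Lemma \ref{lm:round} below over the past gives
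\[
Du_j+v_j\le\frac{5p}6,\qquad v_j\le\frac p2,\qquad P(E_j\mid J<j)\le\frac p{2D}.
\]
With $\lambda_j=(D+1-j)/D$ we obtain
\[
(D+1)P(E_j)\le\lambda_jDu_j+v_j+(1-\lambda_j)\frac p2\le\lambda_j\frac{5p}6+(1-\lambda_j)p .
\]
The average of $\lambda_1,\dots,\lambda_{D+1}$ is $1/2$. Hence $\sum_jP(E_j)\le11p/12$.
\end{proof}

\subsection{One round}

\begin{lemma}\label{lm:round}
Let a one-register algorithm read one round, starting with an empty register. Let $u$ and $v$ be the probabilities that it ends with a true prize when the round is ordinary and special, respectively. Then $Du\le p/2$, $v\le p/2$ and $Du+v\le5p/6$.
\end{lemma}
\begin{proof}
The inequalities are linear, so we may assume that the algorithm is deterministic. In this proof, ``box'' means one of the $D$ copies of $B(V)$. To succeed in an ordinary round, the algorithm must open some box and obtain a true prize from it. Since $W/V=1/(2D^2)$, Fact \ref{f:sym} gives $u\le Dp/(2D^2)$, which is the first claim.

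Let $w$ be the element with which the algorithm leaves the first box that it opens. Say that the algorithm \emph{commits} if $w$ exists and is in the register at the end of every later box and throughout the gap. Let $\alpha$ be the probability of committing in the special round.

In the special round $w$ is a decoy and does not occur in the gap. So it is determined before the gap whether the algorithm commits, and if it commits, it fails. Otherwise it must open the copy of $B(2W)$. The repetition of positions does not help, since a one-register algorithm can simulate it. Half of the prizes of this copy are true. Therefore
\begin{equation}\label{eq:v}
v\le(1-\alpha)\,p/2 .
\end{equation}

Now consider an ordinary round. Its gap contains no true prize, so success implies one of the following three events.
\begin{enumerate}
\item \emph{The element $w$ is true and the algorithm commits.} This has probability $\alpha/(2D^2)$. Indeed, until the first opening is completed, the algorithm enters every box holding nothing that occurs in it. So this part of the execution has the same distribution in both kinds of round. By Fact \ref{f:sym}, in an ordinary round $w$ is true with probability $1/(2D^2)$, independently of the answers so far. Condition on this. In both kinds of round, $w$ is now a prize of every later box and is absent from the gap. By the symmetry of the prizes, the two executions can be coupled to agree for as long as the algorithm leaves each box with $w$ and keeps $w$ in the gap.

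\item \emph{The element $w$ is not true, and a later box is opened and yields a true prize.} This has probability at most $\binom D2p^2/(2D^2)\le p^2/4$.

\item \emph{The element $w$ is true, and the algorithm leaves a later box with a true prize that it did not hold on entering that box.} The first part has probability at most $p/(2D)$. Given the past, the second part has probability at most $W/V$ in each box, by Fact \ref{f:sym} and the inequality $(W-1)/(V-1)\le W/V$. The total is at most $p/(4D^2)$.
\end{enumerate}
Since $p=1/(2D)$, we conclude that
\begin{equation}\label{eq:u}
Du\le p\Big(\alpha+\frac18+\frac1{4D}\Big)\le p\Big(\alpha+\frac16\Big).
\end{equation}
If $\alpha\le1/3$, then $(\ref{eq:v})$ and $(\ref{eq:u})$ give $Du+v\le p(2/3+\alpha/2)\le5p/6$. If $\alpha>1/3$, then $Du+v\le p/2+p/3$.
\end{proof}

\subsection{Many registers}

\begin{definition}
An \emph{$(s,y)$-box} is a box with one prize, of fixed frequency $f$, such that its length and its $G_2$ are always at most $2^{-y}f^2$, and every $s$-register algorithm opens it with probability at most $2^{-y}$.
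\end{definition}

\begin{lemma}\label{lm:base}
There is a constant $C\ge1$ such that for every $y\ge1$ there is a $(1,y)$-box of length at most $2^{Cy^2}$.
\end{lemma}
\begin{proof}
In a random permutation of $W$ prizes and $43W$ fillers, every equality test fails. So this family has parameters $(44,1,44,1/44)$. Apply Theorem \ref{thm:gadget} $h\ge1$ times, with $D_0=22$ and $D_{i+1}=\lfloor12D_i/11\rfloor\ge23D_i/22$. Since $\log D_i=O(i+1)$ and $\sum_i1/D_i=O(1)$, the resulting family has
\[
\log\ell=O(h^2),\qquad\gamma=O(h),\qquad p\le(22/23)^h .
\]
Concatenate $t=\lceil2^y\gamma\rceil$ copies of its member $B(1)$, all filled with the same prize. Then $f=tc$. The length and $G_2$ are at most $t\gamma c^2\le2^{-y}f^2$. To open the concatenation one must open one of the copies, which has probability at most $tp$. This is at most $2^{-y}$ for a suitable $h=O(y)$.
\end{proof}

\begin{lemma}\label{lm:compose}
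Suppose that there are a $(1,y+1)$-box of length $M$ and an $(s,y')$-box of length $M'$, where $y\geq 1$ and $y'\ge y+1+\log M$. Then there is an $(s+1,y)$-box of length $MM'$.
\end{lemma}
\begin{proof}
Call the two boxes \emph{outer} and \emph{inner}, and let $f$ and $f'$ be the frequencies of their prizes. Replace each position of the outer box by a copy of the inner box, filled with the symbol at that position. The prize now has frequency $ff'$. The length is at most $2^{-y}(ff')^2$, and
\[
G_2\le2^{-y-1}f^2f'^2+Mf'^2\le2^{-y}(ff')^2 .
\]

Let $\mathcal A$ have $s+1$ registers. Inner fillers never reappear after their box, so we ignore them between boxes. Consider the first inner box that $\mathcal A$ leaves with two distinct outer symbols. It entered this box with one of them, say $w$, and the other is the prize of the box. Since $w$ does not occur in the box, it occupied a register throughout. Thus $\mathcal A$ opened the box with $s$ registers. By a union bound, such a box exists with probability at most $M2^{-y'}\le2^{-y-1}$.

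Until this happens, a one-register algorithm on the outer box can simulate $\mathcal A$. It stores the outer symbol that $\mathcal A$ holds, if any. When the next outer symbol arrives, it learns whether the two are equal and generates an inner box with its own coins. This determines all answers that $\mathcal A$ receives in that box. It then keeps the old symbol, picks the new one, or empties its register, as $\mathcal A$ does. The simulation opens the outer box with probability at most $2^{-y-1}$. Adding the two probabilities proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $b$ with the following property. Let $s\ge1$ and suppose that
\[
y=\tfrac1b(\log m)^{2^{-s}}\ge1 .
\]
Then there is a distribution on streams over $[m]$, of length at most $m$ and with a fixed multiset of frequencies, such that every stream has a $2^y$-heavy element and every $s$-register algorithm outputs it with probability at most $2^{-y}$. Consequently, for every constant $H$, finding an $H$-heavy element with any constant probability requires $\log\log\log m-O(1)$ registers.
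\end{theorem}
\begin{proof}
Put $b=12C$. We show by induction on $s$ that for every $y\ge1$ there is an $(s,y)$-box whose length has logarithm at most $(by)^{2^s}/b$. For $s=1$ this follows from Lemma \ref{lm:base}. For the step, take an outer box with $\log M\le C(y+1)^2\le4Cy^2$, and apply Lemma \ref{lm:compose} with $y'=6Cy^2$. The logarithm of the new length is at most
\[
4Cy^2+\frac{(b^2y^2/2)^{2^s}}{b}\le\Big(\frac13+\frac14\Big)\frac{(by)^{2^{s+1}}}{b}.
\]
For the value of $y$ in the statement, the length is at most $m$. None of our random choices affects the multiset of frequencies.

Finally, if an $s$-register algorithm finds $H$-heavy elements with constant probability, then $y=O(1)$. That is, $2^{-s}\log\log m=O(1)$.
\end{proof}

\end{document}
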